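\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ini}{in}

\title[Exactness thresholds for the utopia point scheme]
{Exactness thresholds for the utopia point scheme in robust vector polynomial optimization}
\author{Claude}
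\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The utopia point scheme applies Lasserre's hierarchy to one weighted $\ell_p$-scalarization for each weight. We ask whether, for generic objectives, the hierarchy is exact for \emph{every} weight. With two objectives, a single relaxation order serves all weights; with three, exactness can fail on an open set of problems. Once the pairwise products of the constraints are added, a single order serves up to four objectives, and every weight is solved at some finite order up to five objectives. The numbers two, four and five are sharp for every $p$, and no further valid inequalities improve the last two. No convexity is assumed.
\end{abstract}

\maketitle

\section{Introduction}

A vector optimization problem has a whole front of optimal values, which is usually computed by solving one scalar problem for each vector of weights; see, e.g., \cite{Ehrgott}. For nonconvex polynomial data under uncertainty, Han, Jiao, Lee and Yin \cite{HJLY} proposed a scheme of this kind. It replaces the worst-case functions by polynomials, and then minimizes a weighted $\ell_p$-distance to a utopia point by Lasserre's hierarchy \cite{Lasserre2001}.

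Nie \cite{Nie2014} proved that this hierarchy is exact at a finite order for a generic scalar problem. With $l$ objectives, however, the scheme runs through an $(l-1)$-parameter family of scalar problems. Such a family can contain degenerate members that no small perturbation of the data removes. In this paper, we determine how large $l$ can be before they destroy exactness.

\subsection{Problem formulations and exactness concepts}
Consider the robust vector polynomial optimization problem
\begin{equation}\label{RVPOP}
\min_x\ \Big(\sup_{u\in\mathcal U}f_1(x,u),\ldots,\sup_{u\in\mathcal U}f_l(x,u)\Big)
\quad{\rm s.t.}\quad \inf_{v\in\mathcal V}c_j(x,v)\ge0\ \ \text{for all } j. \tag{RVPOP}
\end{equation}
In \cite{HJLY}, the ``joint+marginal'' method \cite{Lasserre2010} replaces each supremum by a polynomial majorant $F_i$ of degree at most $d$, and each infimum by a polynomial minorant, on a simple set $X$ such as a box. What remains is the problem
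\begin{equation}\label{VOP}
\min\ (F_1(x),\ldots,F_l(x))\quad{\rm s.t.}\quad x\in K:=\{x\in\R^n\colon g_1(x)\ge0,\ldots,g_m(x)\ge0\}, \tag{VOP}
\end{equation}
where the list $g=(g_1,\ldots,g_m)$ consists of the minorants and the inequalities of $X$. The following assumption is in force throughout.
\begin{framed}
\begin{itemize}
\item[{\bf (H1)}] $K$ is nonempty, the quadratic module $\Q(g)$ is Archimedean, and the gradients of the active constraints are linearly independent at each point of $K$.
\end{itemize}
\end{framed}

Fix $y^U\in\R^l$, and let $\F$ be the open set of all $F\in\R[x]_d^l$ for which $y^U$ is a utopia point, that is, $F_i>y_i^U$ on $K$ for all $i$. After a translation we assume $y^U=0$. Let $\Lambda\subseteq\R^l$ be the closed unit simplex. For $\lambda\in\Lambda$ and an integer $p\ge1$, the scalarized problem is
\begin{equation*}
\Gamma^*_{\lambda,p}:=\min_{x\in K}\Gamma_{\lambda,p}(x),\qquad \Gamma_{\lambda,p}:=\sum_{i=1}^l(\lambda_iF_i)^p .
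\end{equation*}

\begin{definition}[description]
A \emph{description} of $K$ is a finite list $q$ of nonzero polynomials that are nonnegative on $K$ and include $g_1,\ldots,g_m$. We write $\hat g$ for the description formed by the $g_j$ and the products $g_ig_j$, $i<j$.
\end{definition}

Put $q_0:=1$. Let $\Q_{2N}(q)$ be the cone of all $\sum_j\sigma_jq_j$ in which each $\sigma_j$ is a sum of squares and $\deg(\sigma_jq_j)\le2N$.

\begin{definition}[exactness order]
We denote by $\ord_q(\lambda,p)$ the least $N\ge1$ with $\Gamma_{\lambda,p}-\Gamma^*_{\lambda,p}\in\Q_{2N}(q)$, and set it to $\infty$ if there is no such $N$.
\end{definition}

By {\bf (H1)}, $K$ has interior points. Hence $\Q_{2N}(q)$ is closed and the relaxations have no duality gap; see \cite{Laurent}. So $\ord_q(\lambda,p)$ is the first order at which the relaxation built from $q$ has the value $\Gamma^*_{\lambda,p}$. The choice $q=g$ is the standard hierarchy, and the list of all products of the $g_j$ gives the Schm\"udgen-type hierarchy.

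\subsection{Lasserre's hierarchy over all weights}
Our question is the following. \emph{For generic $F$, is $\ord_q(\lambda,p)$ finite for every $\lambda$, and is it bounded in $\lambda$?} The closest earlier results fall into three groups.
\begin{itemize}
\item[A.] For a single problem, Nie's theorem \cite{Nie2014}, which builds on \cite{Scheiderer2003,Marshall}, requires strict complementarity and second order sufficiency at every minimizer. Strict complementarity typically fails at a weight where a minimizer moves from one face of $K$ into another, so the theorem does not cover all weights even for $l=2$. Other results assume convexity \cite{LSJ}, hidden convexity \cite{DL}, or dimension two \cite{Scheiderer2006}.
\item[B.] Uniform orders were obtained by Scheiderer \cite{Scheiderer2018} on curves. Kriel and Schweighofer \cite{KS} obtained them for interior, nondegenerate, well separated minimizers, and for linear objectives under a curvature condition on the boundary. In our families, several minimizers can merge at a corner of $K$.
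\item[C.] For vector problems, Magron, Henrion and Lasserre \cite{MHL} proved asymptotic convergence when $l=2$. Nie and Yang \cite{NieYang} gave tight relaxations of linear scalarizations by adding optimality conditions. Those conditions depend on the weight and do not hold on all of $K$, so they do not form a description.
\end{itemize}

\subsection{Contributions}
Let $d\ge6$. The table gives the largest $l$ for which each property holds for almost every $F\in\F$ on every $K$ satisfying {\bf (H1)}. The entries do not depend on $p$.
\begin{center}
\begin{tabular}{lcc}
\toprule
description & one order for all weights & finite order for each weight\\
\midrule
$g$ & 2 & 2\\
$\hat g$, or any larger one & 4 & 5\\
\bottomrule
\end{tabular}
\end{center}
More precisely, we obtain the following.
\begin{itemize}
\item[(i)] The positive statements hold in any number of variables (Theorem~\ref{positive}). When one order serves all weights, one order also extracts all minimizers (Corollary~\ref{flat}).
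\item[(ii)] Above each threshold, the property fails on a nonempty open set of objectives, already when $K$ is a box. The same open set works for all $p$ (Theorem~\ref{negative}).
\item[(iii)] The failure is quantitative. Along a curve of weights approaching a critical weight $\lambda^*$, the order grows at least like $\|\lambda-\lambda^*\|^{-1/2}$.
\end{itemize}
The numbers four and five both come from the fact that copositive matrices have a simple structure up to size four and not in size five. With $l$ objectives, $l-1$ Lagrange multipliers can vanish together, which produces a copositive matrix of size $l-1$. Moving the weight adds a linear term, and so raises the size to $l$.

Section~\ref{sect2} collects the tools. Section~\ref{sect3} classifies the minimizers that occur generically. Section~\ref{sect4} proves exactness, and Section~\ref{sect5} proves sharpness. Section~\ref{sect6} returns to \eqref{RVPOP} and gives examples, and Section~\ref{sect7} concludes.

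\section{Preliminaries}\label{sect2}

We use standard facts on semi-algebraic sets \cite{BCR} and on convergent power series \cite{Ruiz}.

\begin{lemma}[cf.\ \cite{Putinar}]\label{putinar}
Let $c_\nu\to c$ in $\R[x]_D$, with $c>0$ on $K$. Then there is $N$ such that $c_\nu\in\Q_{2N}(g)$ for all large $\nu$.
\end{lemma}
\begin{proof}
The polynomial $c$ is interior to a simplex in $\R[x]_D$ whose vertices are positive on $K$. Apply Putinar's Positivstellensatz to the vertices.
\end{proof}

A symmetric $k\times k$ matrix $A$ is \emph{copositive} if $t^TAt\ge0$ on $\R^k_+$, and \emph{strictly copositive} if $t^TAt>0$ on $\R_+^k\setminus\{0\}$. It is \emph{decomposable} if it is the sum of a positive semidefinite matrix and a nonnegative matrix with zero diagonal. The decomposable matrices form a closed cone.

\begin{lemma}[\cite{Diananda,HallNewman}]\label{copos}
\begin{itemize}
\item[{\rm (a)}] Every copositive matrix of size at most four is decomposable.
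\item[{\rm (b)}] The Horn matrix $\mathsf H$, which is the matrix of the form
\[
(t_0+\cdots+t_4)^2-4(t_0t_1+t_1t_2+t_2t_3+t_3t_4+t_4t_0),
\]
spans an extreme ray of the copositive cone and is not decomposable.
\end{itemize}
\end{lemma}

To obtain bounds that are uniform in the weight, we work with sequences. A \emph{family} at a real point is a sequence $(a_\nu)$ of functions that are holomorphic on a common complex neighborhood of the point, real at real points, and uniformly convergent there to a limit $a_\infty$. \emph{We pass to subsequences and shrink the neighborhood without further mention.} In particular, every bounded sequence gives a family, by Montel's theorem.

If the limit satisfies the hypothesis of the implicit function theorem, the inverse function theorem or the Weierstrass preparation theorem, then the functions produced by that theorem again form families. This follows from Rouch\'e's theorem and Cauchy's formula. A family whose limit is positive at the base point is called a \emph{positive unit}; it is the square of a family.

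\begin{definition}
A family $(a_\nu)$ is \emph{certified} by a list $q$ if $a_\nu=\sum_{\kappa=1}^M q_{j(\kappa)}h_{\kappa,\nu}^2$ for finitely many families $(h_{\kappa,\nu})$, where $q_0=1$ is allowed.
\end{definition}

For a family at the origin in variables $(t,y)\in\R^k\times\R^r$, ``certified'' refers to the list of all $t_i$ and $t_it_j$, $i<j$. Such a family is \emph{nonnegative} if its members are nonnegative at the real points with $t\ge0$ of a fixed neighborhood.

\begin{lemma}\label{elementary}
\begin{itemize}
\item[{\rm (a)}] Let $a_\nu(\xi,y')$ be a family with $\partial_{y'}a_\infty(0)=0$ and $\partial^2_{y'}a_\infty(0)\succ0$, and let $y'=\eta_\nu(\xi)$ solve $\partial_{y'}a_\nu=0$. Then $a_\nu-a_\nu(\xi,\eta_\nu(\xi))$ is a sum of squares of families.
\item[{\rm (b)}] A nonnegative family in one variable whose limit is not identically zero is a sum of squares if the variable is $y$, and is certified by $t$ if the variable is $t$.
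\item[{\rm (c)}] A nonnegative family $a_\nu(t)$ with $a_\infty=t^TAt+O(|t|^3)$ and $A\succ0$ is certified.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Taylor's formula, the difference is $(y'-\eta_\nu)^TH_\nu(y'-\eta_\nu)$ with $H_\infty(0)\succ0$. Take the Cholesky factorization of $H_\nu$.

(b) Up to a positive unit, the family consists of monic polynomials $P_\nu$ of fixed degree whose roots tend to $0$. These are nonnegative on $\R$, respectively on $\R_+$. Hence $P_\nu=\sigma_\nu$, respectively $P_\nu=\sigma_\nu+t\sigma'_\nu$, where $\sigma_\nu,\sigma'_\nu$ are sums of two squares and no term has degree above $\deg P_\nu$. Each term is at most $P_\nu$ on $[0,1]$, so all coefficients are bounded.

(c) Let $\zeta_\nu\to0$ minimize $a_\nu$ on a small cube $[0,\delta]^k$. Then $\partial_ia_\nu(\zeta_\nu)\ge0$ and $\zeta_{\nu,i}\,\partial_ia_\nu(\zeta_\nu)=0$. Therefore
\[
a_\nu=a_\nu(\zeta_\nu)+\sum_i\partial_ia_\nu(\zeta_\nu)\,t_i+(t-\zeta_\nu)^TH_\nu(t-\zeta_\nu),\qquad H_\infty(0)=A.\qedhere
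\]
\end{proof}

\section{The minimizers of generic scalarizations}\label{sect3}

Generic one-parameter programs were classified in \cite{JJT}, and singularities of functions on corners were studied in \cite{Siersma}. In the same spirit, we list the minimizers that occur with at most four parameters.

Let $z$ minimize $\Gamma_{\lambda,p}$ on $K$, and put $\phi:=\Gamma_{\lambda,p}-\Gamma^*_{\lambda,p}$. By {\bf (H1)}, the active constraints together with some of the functions $x_i-z_i$ form a chart at $z$. We call the latter coordinates \emph{free}, and divide the chart into four groups $(s,t,y,y')$:
\begin{itemize}
\item $s$ consists of the active constraints with $\partial_{s_j}\phi(0)>0$;
\item $t\in\R^k$ consists of the active constraints with $\partial_{t_j}\phi(0)=0$;
\item $y'$ is a maximal set of free coordinates with $\partial_{y'}^2\phi(0)\succ0$;
\item $y\in\R^r$ consists of the other free coordinates.
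\end{itemize}
Let $y'=\eta(t,y)$ solve $\partial_{y'}\phi=0$ on $\{s=0\}$. The \emph{reduced germ} at $z$ is
\[
\psi(t,y):=\phi(0,t,y,\eta(t,y)).
\]
It is nonnegative for $t\ge0$, and $\psi$, $\nabla\psi$ and $\partial_y^2\psi$ vanish at the origin.

If $r=0$, write $\psi=t^TAt+\psi_3(t)+O(|t|^4)$ with a cubic form $\psi_3$; the matrix $A$ is copositive. We call $A$ \emph{regular} if all its principal submatrices $A_S$ are invertible. We call $\psi$ \emph{simply degenerate} if exactly one $A_S$ is singular and $\psi_3(v)\ne0$. Here $v$ spans the kernel of $A_S$, which is necessarily a line, and is extended by zeros.

\begin{theorem}\label{types}
Let $l\le5$, $d\ge6$ and $p\ge1$. There is a proper algebraic subset of $\R[x]_d^l$ such that the following holds for every $F\in\F$ outside it, every $\lambda\in\Lambda$, and every minimizer $z$ of $\Gamma_{\lambda,p}$. The reduced germ has one of these types:
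\begin{itemize}
\item[{\rm (T1)}] $k+r\le1$, with $\psi\not\equiv0$ if $k+r=1$;
\item[{\rm (T2)}] $r=0$, $2\le k\le l-1$, and $A$ is regular;
\item[{\rm (T3)}] $r=0$, $2\le k\le l-2$, and $\psi$ is simply degenerate;
\item[{\rm (T4)}] $l=5$, $r=0$, $k=2$, and $A\ne0$;
\item[{\rm (T5)}] $l=5$, $k=r=1$, and the coefficients of $t^2$ and $ty^2$ in $\psi$ are nonzero.
\end{itemize}
Moreover, $z$ is an isolated complex solution of the system
\begin{equation}\label{log}
s_j\partial_{s_j}\phi=0,\qquad t_j\partial_{t_j}\phi=0,\qquad \partial_y\phi=0,\qquad\partial_{y'}\phi=0.
\end{equation}
In particular, each $\Gamma_{\lambda,p}$ has finitely many minimizers.
\end{theorem}

\begin{proof}
Fix the active set, the free coordinates and the division into four groups; there are finitely many choices. If there are $n'$ free coordinates, then $z$ ranges over a semi-algebraic set of dimension at most $n'$. Let $J$ be the space of $6$-jets in $(t,y)$ with zero value and zero $y$-gradient, and let $\Sigma\subseteq J$ be semi-algebraic of codimension at least $l$.

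Consider the $6$-jets of $\phi$ whose $n'$ free first derivatives vanish and for which $\partial^2_{y'}\phi(0)\succ0$. They determine the $6$-jet of $\psi$. This map to $J$ is a submersion, because adding an element of $J$ to $\phi$ adds it to $\psi$. So the jets of $\phi$ that lead into $\Sigma$ have codimension at least $n'+l$ among all jets.

For fixed $(\lambda,z)$, the map from $F$ to the $6$-jet of $\Gamma_{\lambda,p}$ at $z$ is also a submersion, since $d\ge6$ and $\lambda_iF_i(z)\ne0$ for some $i$. The pair $(\lambda,z)$ ranges over a set of dimension at most $n'+l-1$. Hence the objectives $F$ for which some reduced jet lies in $\Sigma$ are contained in a semi-algebraic set of positive codimension. We discard them for each of the finitely many $\Sigma$ used below. In short, \emph{$\psi$ satisfies at most $l-1$ of the independent conditions considered below.}

Since $\psi\ge0$ for $t\ge0$ and $\partial^2_y\psi(0)=0$, also $\partial_t\partial_y\psi(0)=0$ and $\partial_y^3\psi(0)=0$. Together with $\partial_t\psi(0)=0$, this gives
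\[
k+kr+\binom{r+1}2+\binom{r+2}3\le l-1\le4 .
\]
So either $r=0$ and $k\le l-1$, or $(k,r)=(0,1)$, or $(k,r)=(1,1)$ and $l=5$. The last case allows no further condition, which gives (T5).

Let $r=0$ and $k\ge2$. Failure of regularity is one further condition. Failure of both regularity and simple degeneracy is at least two, since distinct principal minors are coprime polynomials; this forces $k=2$ and $l=5$. Finally, $A=0$ is at least three. This gives (T2)--(T4).

For $S\subseteq\{1,\ldots,k\}$, let $\psi_S$ be the restriction of $\psi$ to $\{t_i=0,\ i\notin S\}$. In each case the Hessian of $\psi_S$ has corank at most one. If the corank is one, eliminating the nondegenerate variables leaves a function of one variable. Its coefficients of orders $2,\ldots,6$ do not all vanish, since that would be five conditions. This completes (T1), and it shows that the origin is an isolated complex critical point of every $\psi_S$.

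A solution of \eqref{log} near $z$ has $s=0$ and $y'=\eta(t,y)$, and $(t,y)$ is a critical point of $\psi_S$ for $S=\{i\colon t_i\neq0\}$. So it equals $z$. Every minimizer near $z$ solves \eqref{log}, and $K$ is compact, whence the last assertion.
\end{proof}

\section{Exactness for all weights}\label{sect4}

We first construct local certificates. The next two lemmas apply to \emph{every} nonnegative family with the given limit, however its zeros merge.

\begin{lemma}\label{regular}
Let $k\in\{2,3\}$, and let $\psi_\nu(t)$ be a nonnegative family with $\psi_\infty=t^TAt+O(|t|^3)$, where $A$ is regular. Then $(\psi_\nu)$ is certified.
\end{lemma}

\begin{proof}
If $v\ge0$ has support $S\ne\emptyset$ and $v^TAv=0$, then $A_Sv_S=0$. So $A$ is strictly copositive. By Lemma~\ref{elementary}(c), we may assume that $A$ is not positive semidefinite.

\emph{Step 1: a normal form.} Let $\mathcal B$ be the Banach algebra of real power series in $t$ with absolutely summable coefficients. Let $V$ be the span of the square-free monomials $t^S:=\prod_{i\in S}t_i$, including $1$, and put $Q:=t^TAt$. The polynomial map
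\[
\Phi\colon\mathcal B^k\times V\to\mathcal B,\qquad \Phi(u,\mu):=(Q+\mu)(u_1t_1,\ldots,u_kt_k),
\]
has the derivative $(\dot u,\dot\mu)\mapsto2\sum_i\dot u_it_i(At)_i+\dot\mu$ at $u=(1,\ldots,1)$, $\mu=0$.

This derivative is onto. Indeed, let $\mathfrak a$ be the ideal generated by the $t_i(At)_i$. For $i\in S$ we have $t^S(At)_i\in\mathfrak a$. Since $A_S$ is invertible, each $t^St_i$ with $i\in S$ is congruent modulo $\mathfrak a$ to a linear combination of the $t^St_j$ with $j\notin S$. By iteration, every monomial is congruent to a combination of square-free monomials of the same degree. In particular, the monomials of degree $k+1$ lie in $\mathfrak a$. Every element of $\mathcal B$ is a polynomial plus a $\mathcal B$-combination of these monomials, which proves surjectivity.

By Graves' theorem \cite{Graves}, a $C^1$ map of Banach spaces with surjective derivative at a point sends neighborhoods of the point to neighborhoods of its image. So, for a small fixed $\rho>0$ and all large $\nu$,
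\[
\rho^{-2}\psi_\nu(\rho t)=\Phi(u_\nu,\mu_\nu),\qquad\|u_{\nu,i}-1\|\le\tfrac12,\quad\|\mu_\nu\|\le1 .
\]
The new coordinates $u_{\nu,i}t_i$ differ from the $t_i$ by positive units. This change preserves nonnegativity and certificates, and it alters $A$ by a positive diagonal congruence. We may therefore assume that
\[
\psi_\nu=Q_\nu+c_\nu t_1t_2t_3,\qquad \deg Q_\nu\le2,\quad Q_\nu\to Q,
\]
with bounded constants $c_\nu$. The cubic term is absent if $k=2$.

\emph{Step 2: absorbing the cubic term.} Let $e$ range over the two-element subsets of $\{1,\ldots,k\}$. Choose $\gamma>0$ such that $Q+\sum_e\alpha_et^e$ is not positive semidefinite whenever all $|\alpha_e|\le3\gamma$.

Fix $e$. On a small fixed cube $[0,\delta]^k$ we have $Q_\nu+\gamma t^e\ge\psi_\nu\ge0$. On the rest of the orthant, $Q_\nu>0$ for large $\nu$, by strict copositivity. Homogenizing and using Lemma~\ref{copos}(a), we get
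\[
Q_\nu+\gamma t^e=\sigma_\nu+\sum_ib_{i,\nu}t_i+\sum_{e'}n_{e',\nu}t^{e'},
\]
where $\sigma_\nu$ is a sum of $k+1$ squares of affine functions and $b_{i,\nu},n_{e',\nu}\ge0$. All terms are bounded on $[0,1]^k$, so we may assume that they converge. By the choice of $\gamma$, some pair $e^+$ has $\lim n_{e^+,\nu}>3\gamma$. Hence
\[
Q_\nu+\gamma t^e-2\gamma t^{e^+}\quad\text{is certified.}
\]
Average this over a cycle $\mathcal C$ of the map $e\mapsto e^+$. We find that $Q_\nu-\frac{\gamma}{|\mathcal C|}\sum_{e\in\mathcal C}t^e$ is certified. The remaining part $\frac{\gamma}{|\mathcal C|}\sum_{e\in\mathcal C}t^e+c_\nu t_1t_2t_3$ of $\psi_\nu$ is a combination of the $t^e$, $e\in\mathcal C$, whose coefficients are positive units.
\end{proof}

\begin{lemma}\label{simple}
A nonnegative family $\psi_\nu(t_1,t_2)$ with a simply degenerate limit is certified.
\end{lemma}

\begin{proof}
Write $A=(a_{ij})$. Up to exchanging the variables, there are three cases.

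\emph{Case 1: $a_{11}=0$.} Then $a_{12}>0$ and $a_{22}>0$. By Lemma~\ref{elementary}(b), the restriction of $\psi_\nu$ to the $i$-th axis equals $|h_{i,\nu}(t_i)|^2+t_i\sigma_{i,\nu}(t_i)$. Here $\sigma_{i,\nu}$ is a sum of squares, $h_{1,\nu},h_{2,\nu}$ are vectors of families of the same length, and $|h|^2$ means $h^Th$. Since $|h_{1,\nu}(0)|=|h_{2,\nu}(0)|$, an orthogonal transformation makes these two vectors equal. Put $h_\nu:=h_{1,\nu}(t_1)+h_{2,\nu}(t_2)-h_{1,\nu}(0)$. Then
\[
\psi_\nu-|h_\nu|^2-t_1\sigma_{1,\nu}-t_2\sigma_{2,\nu}=t_1t_2u_\nu
\]
for a family $(u_\nu)$, because the left side vanishes on both axes. From $|h_{1,\infty}|^2\le\psi_\infty(t_1,0)=O(t_1^3)$ for $t_1\ge0$, we get $h_{1,\infty}'(0)=0$. So $u_\infty(0)=2a_{12}>0$.

\emph{Case 2: $\det A=0$ and $a_{12}<0$.} We may take $v$ with positive entries. Define a linear form $\tau_\nu$, whose coefficients are nonnegative and have sum one, as follows. If $\partial_2\psi_\nu(0)\le0$, take $t_1$. Otherwise, if $\partial_1\psi_\nu(0)\le0$, take $t_2$. If both derivatives are positive, take a multiple of $\nabla\psi_\nu(0)^Tt$.

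Since $\tau_\infty(v)>0$, the matrix $A$ is positive definite on the line $\tau_\infty=0$. Let $\chi_\nu(\tau)$ be the critical point of $\psi_\nu$ on the line $\tau_\nu=\tau$. Our choice ensures $\chi_\nu(0)\ge0$, and $\chi_\infty'(0)$ is a positive multiple of $v$. So $\chi_\nu(\tau)\ge0$ on a fixed interval $[0,\delta]$. By Lemma~\ref{elementary}(a), $\psi_\nu$ is a square plus $(\psi_\nu\circ\chi_\nu)(\tau_\nu)$. The family $\psi_\nu\circ\chi_\nu$ is nonnegative for $\tau\ge0$, and its limit has order three. Lemma~\ref{elementary}(b) certifies it by $\tau_\nu$, and hence by $t_1,t_2$.

\emph{Case 3: $\det A=0$ and $a_{12}>0$.} The form $t^TAt-ct_1t_2$ is positive definite for $0<c\le a_{12}$. Fix a small square $B=[0,\delta]^2$ on which $\psi_\nu\ge0$ and $\psi_\infty$ vanishes only at $0$. Let $c_\nu$ be the largest $c\in[0,a_{12}]$ with $\psi_\nu\ge ct_1t_2$ on $B$. If $\lim c_\nu>0$, apply Lemma~\ref{elementary}(c) to $\psi_\nu-c_\nu t_1t_2$. Otherwise replace $\psi_\nu$ by this difference, which has the same limit. Now no positive multiple of $t_1t_2$ lies below $\psi_\nu$ on $B$.

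The zeros of $\psi_\nu$ in $B$ tend to $0$. At a zero $\zeta$ with nonzero gradient, there is $i$ with $\zeta_i=0$ and $\partial_i\psi_\nu(\zeta)>0$. Near $\zeta$ in $B$, $\psi_\nu$ then dominates a positive multiple of $t_i$. If all zeros were of this kind, compactness would give a positive multiple of $t_1t_2$ below $\psi_\nu$. So there is $\zeta_\nu\in B$ at which $\psi_\nu$ and $\nabla\psi_\nu$ vanish. If $\zeta_\nu=0$, Taylor's formula shows that $\psi_\nu-a_{12}t_1t_2$ is a sum of squares.

Suppose $\zeta_\nu\ne0$. The entries of $v$ have opposite signs, so we can scale $v$ and number the variables to have $\psi_3(v)>0$, $v_1=1$ and $v_2<0$. Eliminating $t_2$ by Lemma~\ref{elementary}(a), we write $\psi_\nu$ as a square plus $\theta_\nu(t_1):=\psi_\nu(t_1,\eta_\nu(t_1))$. Here $\eta_\nu$ is strictly decreasing and $\theta_\infty=\psi_3(v)t_1^3+\cdots$. As $\zeta_{\nu,1}$ is a double root of $\theta_\nu$,
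\[
\theta_\nu=u_\nu\,(t_1-\zeta_{\nu,1})^2(t_1-\rho_\nu)
\]
with a positive unit $u_\nu$ and real $\rho_\nu\to0$. From $\eta_\nu(\zeta_{\nu,1})=\zeta_{\nu,2}$ and $\zeta_\nu\neq0$ we get $\eta_\nu(0)>0$. Hence $\theta_\nu\ge0$ immediately to the right of $0$. This forces $\rho_\nu\le0$, and so $(\theta_\nu)$ is certified.
\end{proof}

For five objectives we only need single germs, that is, constant families.

\begin{lemma}\label{single}
For $l\le5$, each reduced germ of types {\rm (T1)--(T5)} is certified.
\end{lemma}

\begin{proof}
Type (T1) follows from Lemma~\ref{elementary}(b). Suppose that $r=0$, $k\le4$ and $A$ is strictly copositive; this includes (T2). Apply Lemma~\ref{copos}(a) to $A-\eps I$. We obtain $n_{ij}\ge0$ such that $\psi-\sum_{i<j}n_{ij}t_it_j$ has a positive definite quadratic part, and so is a sum of squares.

Next let $\psi$ be of type (T3), with $A$ not strictly copositive. A nonzero zero of $t^TAt$ in the orthant must have support $S$. So we may take $v\ge0$, and all such zeros are multiples of $v$. The matrix $A_S$ is positive semidefinite. For $j\notin S$ we have $(Av)_j>0$, since $(Av)_j\ge0$ and equality would make $A_{S\cup\{j\}}$ singular. Thus
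\[
t^TAt\ge t_S^TA_St_S+c\sum_{j\notin S}t_j\qquad\text{for $t\ge0$ near $v$,}
\]
with $c>0$. By compactness and homogeneity, $t^TAt-\eps\dist(t,\R v)^2$ is copositive for some $\eps>0$. Lemma~\ref{copos}(a) now gives $n_{ij}\ge0$ such that the quadratic part of $\psi-\sum_{i<j}n_{ij}t_it_j$ is positive semidefinite with kernel $\R v$. Say $v_1=1$. By Lemma~\ref{elementary}(a), this germ is a sum of squares plus a function $\psi_3(v)t_1^3+\cdots$ of $t_1$ alone. Finally, $\psi_3(v)>0$ because $\psi\ge0$ on the ray through $v$.

In type (T4) with $a_{11}=a_{22}=0$, we have $\psi=\psi(t_1,0)+\psi(0,t_2)+t_1t_2u$ with $u(0)=2a_{12}>0$, which is certified. In the remaining cases we may assume that $t_1^2$ has a positive coefficient. Let $\tau$ be the other variable, $t_2$ or $y$. Up to a positive unit,
\[
\psi=t_1^2+2b(\tau)t_1+c(\tau)=(t_1+b)^2+(c-b^2),\qquad b(0)=0 .
\]
The function $b$ does not change sign for small admissible $\tau$. This is clear for $\tau=t_2\ge0$, and in type (T5) $b$ has order two. If $b\ge0$, use the first expression and $c\ge0$. If $b\le0$, evaluation at $t_1=-b$ gives $c-b^2\ge0$, and we use the second expression.
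\end{proof}

We now pass from local certificates to polynomial identities of bounded degree. The next lemma is a version for families of the local-global principle of Scheiderer \cite{Scheiderer2003}; see also \cite{Marshall,KS,Scheiderer2018}.

\begin{lemma}\label{glue}
Let $F$ be as in Theorem~\ref{types} and $q\in\{g,\hat g\}$. Let $\lambda_\nu\to\lambda_\infty$ in $\Lambda$, and put $\phi_\nu:=\Gamma_{\lambda_\nu,p}-\Gamma^*_{\lambda_\nu,p}$. Suppose that $(\phi_\nu)$ is certified by $q$ at each zero of $\phi_\infty$ in $K$. Then, along a subsequence,
\begin{equation}\label{strong}
\phi_\nu-\eps\sum_{i=1}^n\pi_{i,\nu}(x_i)^2\in\Q_{2N}(q)
\end{equation}
for a fixed $N$, some $\eps>0$, and monic polynomials $\pi_{i,\nu}$ of degree at most $N$.
\end{lemma}

\begin{proof}
\emph{Step 1: a local margin.} Let $z$ be one of the finitely many zeros of $\phi_\infty$ in $K$. Let $D$ range over the vector fields in \eqref{log}, and let $\mathcal I$ be the ideal generated by the $D\Gamma_{\lambda,p}$ in the ring $\R\{x-z,\lambda-\lambda_\infty\}$ of convergent power series. Since $z$ is an isolated complex solution of \eqref{log}, the preparation theorem shows that the quotient by $\mathcal I$ is a finite module over $\R\{\lambda-\lambda_\infty\}$. Hence $\mathcal I$ contains a Weierstrass polynomial in $x_i-z_i$ for each $i$. Setting $\lambda=\lambda_\nu$, we get monic polynomials $\pi^z_{i,\nu}(x_i)$ that converge to a positive power of $x_i-z_i$ and are combinations of the $D\phi_\nu$, with families as coefficients.

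Write $\phi_\nu=\sum_{\kappa=1}^Mq_{j(\kappa)}h_{\kappa,\nu}^2$. Each $q_j$ is a unit times a monomial in $(s,t)$, so $q_j$ divides $Dq_j$. Consequently
\[
\pi^z_{i,\nu}=\sum_\kappa a_{i\kappa,\nu}\,q_{j(\kappa)}h_{\kappa,\nu}
\]
for some families $a_{i\kappa,\nu}$. Since $M\sum_\kappa X_\kappa^2-(\sum_\kappa X_\kappa)^2$ is a sum of squares, $\phi_\nu-\eps\sum_i(\pi^z_{i,\nu})^2$ is a sum of squares plus
\[
\sum_\kappa q_{j(\kappa)}h_{\kappa,\nu}^2\Big(1-\eps Mq_{j(\kappa)}\sum_ia_{i\kappa,\nu}^2\Big).
\]
It is therefore certified at $z$ for small $\eps$.

\emph{Step 2: interpolation.} Put $\pi_{i,\nu}:=\prod_z\pi^z_{i,\nu}$ and $\theta_\nu:=\sum_i\pi_{i,\nu}^2$. The common zeros of the $\pi_{i,\infty}$ form a finite real grid $Z$. For small $\eps_0>0$, the family $\phi_\nu-\eps_0\theta_\nu$ is certified at every point of $Z$. At the zeros of $\phi_\infty$ in $K$, this follows from Step~1. At the other points of $Z\cap K$, the family is a positive unit. At a point where some $g_j<0$, it is $Cg_j$ plus a positive unit, for large $C$.

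Padding these certificates with zeros, we get one identity $\phi_\nu-\eps_0\theta_\nu=\sum_\kappa q_{j(\kappa)}h_{\kappa,\nu}^2$ on a product neighborhood of $Z$. Divide $h_{\kappa,\nu}$ successively by $\pi_{1,\nu}^3,\ldots,\pi^3_{n,\nu}$. The remainder $\tilde h_{\kappa,\nu}$ is a real polynomial of bounded degree, and its coefficients converge by Hermite's contour formula. Put $\sigma_\nu:=\sum_\kappa q_{j(\kappa)}\tilde h^2_{\kappa,\nu}$. The polynomial $\phi_\nu-\eps_0\theta_\nu-\sigma_\nu$ has remainder zero, so polynomial division writes it as $\sum_ia_{i,\nu}\pi_{i,\nu}^3$, with convergent $a_{i,\nu}$ of bounded degree. Thus
\[
\phi_\nu=\sigma_\nu+\sum_ib_{i,\nu}\pi_{i,\nu}^2,\qquad b_{i,\nu}:=\eps_0+a_{i,\nu}\pi_{i,\nu}.
\]

\emph{Step 3: making the coefficients positive.} Choose $c>0$ with $c\theta_\infty\le\frac12$ on $K$. For an integer $R\ge1$, define the polynomials $\chi_\nu:=(1-c\theta_\nu)^{2R}$ and $\omega_\nu:=(1-\chi_\nu)/\theta_\nu$. Then
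\[
\phi_\nu=\chi_\nu\sigma_\nu+\sum_i\big(\chi_\nu b_{i,\nu}+\omega_\nu\phi_\nu\big)\pi_{i,\nu}^2 .
\]
On $K$ we have $\chi_\infty>0$, $\omega_\infty\ge c$ and $\phi_\infty\ge0$. All $b_{i,\infty}$ are positive on an open neighborhood of $Z$. On the rest of $K$, $\phi_\infty$ is bounded away from zero and $\chi_\infty\to0$ uniformly as $R\to\infty$. So we can fix $R$ and $\eps>0$ with $\chi_\infty b_{i,\infty}+\omega_\infty\phi_\infty>\eps$ on $K$ for all $i$. Lemma~\ref{putinar} now gives \eqref{strong}.
\end{proof}

\begin{theorem}\label{positive}
Assume {\bf (H1)} and $d\ge6$. For almost every $F\in\F$ and every integer $p\ge1$, the following hold.
\begin{itemize}
\item[{\rm (a)}] If $l\le2$, then $\sup_{\lambda\in\Lambda}\ord_g(\lambda,p)<\infty$.
\item[{\rm (b)}] If $l\le4$, then $\sup_{\lambda\in\Lambda}\ord_{\hat g}(\lambda,p)<\infty$.
\item[{\rm (c)}] If $l\le5$, then $\ord_{\hat g}(\lambda,p)<\infty$ for every $\lambda\in\Lambda$.
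\end{itemize}
For each fixed $p$, the exceptional $F$ lie in a proper algebraic subset of $\R[x]_d^l$.
\end{theorem}

\begin{proof}
Fix $p$ and let $F$ be as in Theorem~\ref{types}. Take $\lambda_\nu\to\lambda_\infty$, with a constant sequence in case (c). At a zero $z\in K$ of $\phi_\infty$, use the chart of Section~\ref{sect3}. Then $\phi_\nu-\phi_\nu|_{s=0}$ is a combination of the $s_j$ whose coefficients are positive units. By Lemma~\ref{elementary}(a), $\phi_\nu|_{s=0}$ is a sum of squares plus a nonnegative family $\psi_\nu(t,y)$, whose limit is the reduced germ.

If $l\le2$, only (T1) occurs. Either the $\psi_\nu$ are nonnegative constants or Lemma~\ref{elementary}(b) applies, so $(\phi_\nu)$ is certified by $g$. If $l\le4$, the other possible types are (T2) with $k\le3$ and (T3) with $k=2$. Then Lemmas~\ref{regular} and~\ref{simple} certify $(\phi_\nu)$ by $\hat g$. In case (c), Lemma~\ref{single} does so.

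Lemma~\ref{glue} therefore yields \eqref{strong} along a subsequence, which proves (c). In cases (a) and (b), it follows that a relation \eqref{strong} holds for all $\lambda\in\Lambda$ with one $N$. Otherwise we could choose $\lambda_\nu$ for which it fails with $N=\nu$, and pass to a convergent subsequence. Finally, a countable union of proper algebraic sets has measure zero.
\end{proof}

The scheme needs the minimizers as well as the value. They can all be extracted from an optimal moment matrix of maximal rank that has a flat truncation; see \cite{Nie2013,Laurent}.

\begin{corollary}\label{flat}
In cases {\rm (a)} and {\rm (b)} of Theorem~\ref{positive}, there is an order, independent of $\lambda$, at which every optimal solution of the moment relaxation has a flat truncation. In case {\rm (c)}, there is such an order for each $\lambda$.
\end{corollary}

\begin{proof}
Take $N\ge pd$ as in \eqref{strong}. Let $d_0:=\max_j\lceil\deg q_j/2\rceil$ and $N':=nN+d_0+1$, and let $L$ be an optimal Riesz functional of order $N'$. By \eqref{strong}, $L(\pi_i^2)=0$, so $\pi_i$ lies in the kernel of the moment matrix $M_{N'}$. If $a$ is in this kernel and $\deg a\le N'-2$, then $L((x_ja)^2)=L(a\cdot x_j^2a)=0$. Hence the kernel contains all multiples of the $\pi_i$ of degree at most $N'-1$. Division by the $\pi_i$ leaves a remainder of degree at most $nN$, so $\rank M_{nN+d_0}=\rank M_{nN}$.
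\end{proof}

\section{Sharpness of the thresholds}\label{sect5}

For individual polynomials, the obstructions that we use are known: see \cite{Nie2014} for an indefinite form at a corner, and \cite{LV} for the Horn form. The use of rescaling against degree bounds comes from \cite{Scheiderer2005}, and Chebyshev- and Markov-type estimates were used for lower bounds in \cite{Stengle,BS}. We show that these obstructions survive perturbation of the objectives, every exponent $p$, and the addition of valid inequalities.

Let $g_1,\ldots,g_k$ be the constraints active at $z\in K$, and put $\xi_j:=\nabla g_j(z)^Tv$ for $v\in\R^n$. Let $q$ be a description. The lowest homogeneous part $\ini(q_j)$ of $q_j(z+v)$ is nonnegative on the cone $\{\xi\ge0\}$. If it is linear, it is a nonnegative combination of $\xi_1,\ldots,\xi_k$. If it is quadratic, its minimum over all $v$ with given $\xi$ is a copositive form $\xi^TC_j(z)\xi$, and $\ini(q_j)-\xi^TC_j(z)\xi$ is positive semidefinite. Put $C_j(z):=0$ if $\ini(q_j)$ is not quadratic. Let $\E_q(z)$ be the convex cone generated by the $C_j(z)$. Note that $\E_g(z)=\{0\}$.

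\begin{lemma}\label{rescale}
Let $\phi_\nu\in\Q_{2N_\nu}(q)$ and $\eps_\nu>0$, with $N_\nu\ge1$ and $\eps_\nu N_\nu^2\to0$. Suppose that $\phi_\nu\le C(\eps_\nu+|x-z|)^2$ on $K$, and that $\eps_\nu^{-2}\phi_\nu(z+\eps_\nu v)\to P(v)$ for every $v$. Then
\[
P=\sigma+a^T\xi+\xi^TE\xi,
\]
where $\sigma$ is a nonnegative polynomial of degree at most two, $a\ge0$ and $E\in\E_q(z)$.
\end{lemma}

\begin{proof}
We drop the index $\nu$, put $\kappa:=(2N)^{-2}$, and assume $\eps\le\kappa$. Constants $C$ below do not depend on $\nu$.

Let $u$ be a univariate polynomial of degree at most $2N$ with $|u(\tau)|\le(\kappa+\tau)^2$ on $[0,1]$. The function $\omega=\sqrt{\tau/(\tau-1)}$ maps the complement of $[0,1]$ in the Riemann sphere onto the right half-plane, with $\omega(\infty)=1$. The function
\[
u(\tau)\Big(\frac{1-\omega}{1+\omega}\Big)^{2N}(\sqrt\kappa+\omega)^{-4}
\]
is holomorphic there. Its modulus is at most $1$ on the boundary, and hence everywhere. On the circle $|\tau|=\kappa$ we have $|\omega|\le0.6/N$, so $|u|\le C\kappa^2$. By Cauchy's estimate, the coefficient of $\tau^i$ in $u$ is at most $C\kappa^{2-i}$ in modulus.

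By {\bf (H1)}, there is a ball $B\subseteq\R^n$ with $z+\tau B\subseteq K$ for $0\le\tau\le1$. Let $T=\sigma_jq_j$ be a term in the representation of $\phi_\nu$, so that $0\le T\le\phi_\nu$ on $K$. Let $T_i$ be the homogeneous part of degree $i$ of $T(z+v)$. The estimate above gives $|T_i|\le C\kappa^{2-i}$ on $B$. A polynomial of degree $i$ that is bounded by $1$ on $B$ is bounded by $C^i$ on the complex unit ball. Therefore
\[
|\eps^{i-2}T_i(v)|\le C(\eps/\kappa)^{i-2}(C|v|)^i,\qquad v\in\CC^n .
\]
As $\eps/\kappa\to0$, the part of $\eps^{-2}T(z+\eps v)$ of degree at least three tends to zero locally uniformly. The remaining part is then bounded on $B$. So, along a subsequence, $\eps^{-2}T(z+\eps v)$ converges locally uniformly on $\CC^n$ to a polynomial $T_\infty$ of degree at most two.

Let $e:=\deg\ini(q_j)$. The polynomials $\eps^{e-2}\sigma_j(z+\eps v)$ converge to $T_\infty/\ini(q_j)$ locally uniformly off the hypersurface $\ini(q_j)=0$, and hence everywhere by the maximum principle. The limit is entire and rational, so it is a nonnegative polynomial of degree at most $2-e$. It is constant for $e=1,2$ and zero for $e>2$. Summing over $j$ proves the lemma.
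\end{proof}

For $w\in\R^l$ with positive entries, put $\Gamma_w:=\sum_iw_iF_i^p$. This is a positive multiple of $\Gamma_{\lambda,p}$, where $\lambda\in\ri\Lambda$ is proportional to $(w_i^{1/p})_i$.

\begin{lemma}\label{construction}
Let exactly $k$ constraints be active at $z\in K$, and let $l\ge k+1$, $n\ge k+l-1$ and $d\ge4$. Let $A$ be a strictly copositive $k\times k$ matrix and $\delta>0$. Then there is a nonempty open set $\W\subseteq\F$ such that, for every $F\in\W$ and every $p$, there are $w>0$ and a point $z'\in K$, with $|z'-z|<\delta$ and the same active constraints, for which the following hold.
\begin{itemize}
\item[{\rm (a)}] $\nabla\Gamma_w(z')=0$, and $\Gamma_w-\Gamma_w(z')\ge c|x-z'|^2$ on $K$ for some $c>0$.
\item[{\rm (b)}] Let $H(v):=\frac12v^T\nabla^2\Gamma_w(z')v$, and take $\xi$ at $z'$. For $\dot w\in\R^l$, the minimum of $H(v)+\sum_i\dot w_i\nabla(F_i^p)(z')^Tv$ over all $v$ with given $\xi$ is
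\[
\xi^TA_p\xi+2b(\dot w)^T\xi+{\rm const},
\]
where $\|A_p-A\|<\delta$ in the spectral norm and $b\colon\R^l\to\R^k$ is linear and onto.
\end{itemize}
\end{lemma}

\begin{proof}
Complete $t=(g_1,\ldots,g_k)$ to a chart $(t,y,y')$ by affine functions vanishing at $z$, with $y\in\R^{l-1}$. Let $\bar t$ be the linearization of $t$ at $z$, and put
\[
Q(\xi,\eta,\eta'):=\xi^TA\xi+2\sum_{j=1}^k\xi_j\eta_j+R|\eta|^2+|\eta'|^2,\qquad
h:=Q(\bar t,y,y')+R'|x-z|^4 .
\]
Choose $R>2/\delta$ so large that $A-R^{-1}I$ is strictly copositive. Then $Q$ is positive on $\{\xi\ge0\}\setminus\{0\}$, so $h>0$ on $K\setminus\{z\}$ for large $R'$. With a large constant $C$, define $F^0\in\F$ by
\[
F_i^0:=C+h+y_i\quad(i<l),\qquad F^0_l:=C+h-y_1-\cdots-y_{l-1}.
\]
We take for $\W$ a small neighborhood of $F^0$. None of the requirements on it will involve $p$.

For $\mu\in\Lambda$, the gradient of $\mu^TF^0$ in the chart at $(0,y,y')$ is, to first order,
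\[
\big(2(y_1,\ldots,y_k),\ \ 2Ry+(\mu_i-\mu_l)_{i<l},\ \ 2y'\big).
\]
This is a submersion in $(y,y',\mu)$. By the implicit function theorem, each $F$ near $F^0$ has a point $z'$ near $z$ with $t=0$, and a $\mu$ near the barycenter of $\Lambda$, such that $\nabla(\mu^TF)(z')=0$. On a fixed convex neighborhood in the chart, the Hessian of $\mu^TF$ is uniformly positive on the cone $\{\xi\ge0\}$. On the rest of $K$, $h$ is bounded away from zero. Hence $\mu^T(F-F(z'))\ge c|x-z'|^2$ on $K$.

Put $w_i:=\mu_i/(pF_i(z')^{p-1})$. Then $\nabla\Gamma_w(z')=0$. Convexity of $\tau^p$ on $\R_+$ gives $\Gamma_w-\Gamma_w(z')\ge\mu^T(F-F(z'))$ on $K$, which proves (a).

At $z'$, use the linear coordinates $\xi$, $\eta_i:=dF_i$ for $i<l$, and $\eta':=dy'$. In these coordinates, the quadratic part $H_1$ of $\mu^TF$ tends to $Q$ as $F\to F^0$. So
\[
\min_{\eta'}H_1=\xi^TA'\xi+2\xi^TB\eta+\eta^TG\eta,
\]
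with $(A',B,G)$ close to $(A,(I\ \,0),RI)$. We choose $\W$ so that $G\succ0$, $\rank B=k$ and $\|A'-A\|+\|BG^{-1}B^T\|<\delta$. Since $\sum_i\mu_i\,dF_i=0$, every $dF_i$ is a linear form in $\eta$. Thus
\[
H-H_1=\sum_{i=1}^l\frac{(p-1)\mu_i}{2F_i(z')}(dF_i)^2=\eta^TG_p\eta,\qquad G_p\succeq0 .
\]
The linear term in (b) is $\beta^T\eta$, where $\dot w\mapsto\beta$ is linear and onto $\R^{l-1}$. Minimizing over $\eta$ gives
\[
A_p=A'-B(G+G_p)^{-1}B^T,\qquad b=-\tfrac12B(G+G_p)^{-1}\beta .
\]
Since $0\prec(G+G_p)^{-1}\preceq G^{-1}$, (b) follows.
\end{proof}

\begin{theorem}\label{negative}
Assume {\bf (H1)} and $d\ge4$. Suppose that at least $k$ constraints are active at some point of $K$, and that $l\ge k+1$ and $n\ge k+l-1$.
\begin{itemize}
\item[{\rm (a)}] Let $k=2$ and $q=g$. There is a nonempty open set $\W\subseteq\F$ such that, for every $F\in\W$ and every $p$, there are $\lambda^*\in\ri\Lambda$ and $c>0$ with
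\[
\ord_q(\lambda^*,p)=\infty,\qquad \ord_q(\lambda,p)\ge c\,\|\lambda-\lambda^*\|^{-1/2}\quad\text{for all $\lambda$ near $\lambda^*$}.
\]
\item[{\rm (b)}] Let $k=4$. There is a nonempty open set $\W\subseteq\F$ such that, for every $F\in\W$ and every $p$, there is a regular smooth arc $\lambda(\eps)\in\ri\Lambda$, $0\le\eps\le\eps_0$, with
\[
\liminf_{\eps\downarrow0}\ \eps^{1/2}\ord_q(\lambda(\eps),p)>0\quad\text{for every description $q$}.
\]
\item[{\rm (c)}] Let $k=5$. Then the conclusion of {\rm (a)} holds for every description $q$, with $\W$ depending on $q$.
\end{itemize}
\end{theorem}

\begin{proof}
By {\bf (H1)}, there is a nonempty manifold $M\subseteq K$ on which exactly $k$ given constraints are active. We apply Lemma~\ref{construction}, with $z\in M$, $A$ and $\delta$ specified below. Let $\lambda^*$ correspond to $w$.

Suppose that $w_\nu=w+\eps_\nu\dot w_\nu$ with $\eps_\nu>0$ and $\dot w_\nu\to\dot w$, and that
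\begin{equation}\label{contra}
\phi_\nu:=\Gamma_{w_\nu}-\min_K\Gamma_{w_\nu}\in\Q_{2N_\nu}(q),\qquad\eps_\nu N_\nu^2\to0 .
\end{equation}
On $K$, the difference $\Gamma_{w_\nu}-\Gamma_{w_\nu}(z')$ lies between $c|x-z'|^2-C\eps_\nu|x-z'|$ and $C|x-z'|^2+C\eps_\nu|x-z'|$. So the minimizers are within $O(\eps_\nu)$ of $z'$, and $\phi_\nu\le C(\eps_\nu+|x-z'|)^2$. Along a subsequence, $\eps_\nu^{-2}\phi_\nu(z'+\eps_\nu v)$ converges locally uniformly to the function in Lemma~\ref{construction}(b) plus a constant. The rescaled minimizers converge to a zero of this limit with $\xi\ge0$. Apply Lemma~\ref{rescale}, and minimize over all $v$ with given $\xi$. We obtain
\begin{equation}\label{limit}
\xi^TA_p\xi+2b(\dot w)^T\xi+c'=\bar\sigma(\xi)+a^T\xi+\xi^TE\xi,
\end{equation}
where $\bar\sigma$ is a nonnegative polynomial of degree at most two, $a\ge0$ and $E\in\E_q(z')$. The left side has a zero in $\R^k_+$. We show that \eqref{limit} is impossible in each case.

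(a) Take $A=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ and $\delta=1$. Here $E=0$, so \eqref{limit} gives $A_p\succeq0$, which is false. Thus \eqref{contra} never holds. The choice $\dot w_\nu=0$ with constant $N_\nu$ shows that $\ord_q(\lambda^*,p)=\infty$. If the lower bound failed along $\lambda_\nu\to\lambda^*$, we would obtain \eqref{contra} with $\eps_\nu=\|\lambda_\nu-\lambda^*\|$.

(b) For small $\gamma>0$, the matrix
\[
\mathsf H+\gamma I=:\begin{pmatrix}c_0&b_0^T\\ b_0&A\end{pmatrix}
\]
is strictly copositive and not decomposable. Choose $\delta$ so that both properties persist when $A$ is replaced by $A_p$. Choose $\dot w$ with $b(\dot w)=b_0$, and let $\lambda(\eps)$ correspond to $w+\eps\dot w$. The arc is regular, since $b(w)=0\ne b_0$.

If the assertion failed for some $q$, we would obtain \eqref{contra} and hence \eqref{limit}. The copositive matrix $E$ has size four, so it is decomposable. By \eqref{limit}, so is $\left(\begin{smallmatrix}c'&b_0^T\\ b_0&A_p\end{smallmatrix}\right)$. Since the left side of \eqref{limit} has a zero in $\R^4_+$, strict copositivity gives $c'<c_0$. Raising $c'$ to $c_0$ preserves decomposability, a contradiction.

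(c) Scale each nonzero $C_j(z)$ to norm one. The resulting maps on $M$ are semi-algebraic, so we can choose $z\in M$ near which they are all continuous. Let $\mathcal P(z)$ be the sum of $\E_q(z)$ and the positive semidefinite cone.

If $z_\nu\to z$ in $M$, $A_\nu\in\mathcal P(z_\nu)$ and $A_\nu\to A$, then $A\in\mathcal P(z)$. Indeed, all summands of $A_\nu$ lie in the closed pointed cone of copositive matrices, so they are bounded and we can pass to the limit. In particular, $\mathcal P(z)$ is closed.

The matrices $D\mathsf HD$, with $D$ positive diagonal, span infinitely many extreme rays of the copositive cone, and none is positive semidefinite. Such a ray lies in $\mathcal P(z)$ only if some $C_j(z)$ spans it. So $\mathcal P(z)$ misses a copositive matrix and, being closed, a strictly copositive matrix $A$. By the preceding paragraph, $A_p\notin\mathcal P(z')$ if $\delta$ is small. But \eqref{limit} gives $A_p\in\mathcal P(z')$. We conclude as in (a).
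\end{proof}

\section{The Scheme and Examples}\label{sect6}

We return to \eqref{RVPOP}. The ``joint+marginal'' program minimizes the integral of $F_i\in\R[x]_d$, subject to $F_i-f_i$ lying in a truncated quadratic module. Adding $h_i\in\R[x]_d$ to $f_i(x,u)$ translates its set of optimal solutions by $h_i$. Likewise, adding a constant to $c_j(x,v)$ adds that constant to its minorant.

Let $X$ be a box given by linear inequalities. Then $\Q(g)$ is Archimedean and, by Sard's theorem, {\bf (H1)} holds for almost every choice of these constants for which $K\ne\emptyset$. So, for $d\ge6$, Theorem~\ref{positive} applies to the majorants $F+h$ for almost every small perturbation $h$ of the robust objectives.

The resulting change to the scheme of \cite{HJLY} is to use $\hat g$ in place of $g$. With at most four objectives, one relaxation order then returns the value and all minimizers of every scalarization of \eqref{VOP} with the given $p$. The examples below show the two obstructions in closed form; the boxes are given by their linear inequalities.

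\begin{example}
Let $K=[0,1]^2\times[-1,1]^2$, and put
\begin{gather*}
h:=x_1^2+x_2^2+6x_1x_2+(x_1+x_3)^2+(x_2+x_4)^2,\\
F:=(3+h+x_3,\ 3+h+x_4,\ 3+h-x_3-x_4),\qquad\lambda^*:=(\tfrac13,\tfrac13,\tfrac13).
\end{gather*}
With $\varrho(\tau):=\tau^p-1-p(\tau-1)$, we have
\[
\Gamma_{\lambda^*,p}-3=ph+\sum_{i=1}^3\varrho(F_i/3).
\]
So the minimum is $3$, attained at the origin. On the plane $x_3=x_4=0$, the quadratic part is $p(2x_1^2+6x_1x_2+2x_2^2)$, which is indefinite. Lemma~\ref{rescale} gives $\ord_g(\lambda^*,p)=\infty$ for every $p$. For even $p$, however, $\varrho$ is a sum of squares, and the same identity gives $\ord_{\hat g}(\lambda^*,p)=p$, the lowest admissible order.
\end{example}

\begin{example}
Let $K=[0,1]^4$ and $p=1$. Write $\mathsf H(t_0,x)$ for the Horn form, and put $h:=\mathsf H(0,x)$. Take
\begin{gather*}
F_i:=5+h+x_i\quad(i\le4),\qquad F_5:=5+h-x_1-x_2-x_3-x_4,\\
\lambda(\eps):=\tfrac15(1,1,1,1,1)+2\eps(-1,1,1,-1,0).
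\end{gather*}
For $0<\eps<\frac1{10}$ we have $\Gamma_{\lambda(\eps),1}-\Gamma^*_{\lambda(\eps),1}=\mathsf H(\eps,x)$, which vanishes at $x=(\eps,0,0,0)$. Its rescaling at the origin is $\mathsf H(1,v)$. By Lemmas~\ref{rescale} and~\ref{copos}, every description of the box needs an order at least $c\,\eps^{-1/2}$, with $c>0$ depending on the description.
\end{example}

\section{Conclusion}\label{sect7}

We determined for how many objectives Lasserre's hierarchy solves all scalarizations of a generic problem in the utopia point scheme. The answer is two with the given constraints. With their pairwise products, it is four if one order must serve all weights, and five otherwise. Neither a larger exponent $p$ nor further valid inequalities change the last two numbers.

Our positive results assume $d\ge6$, and the uniform order, which depends on $F$ and $p$, is not effective. Our counterexamples use corners of $K$. On a set with smooth boundary, such as a ball, Theorem~\ref{positive} still holds, but we do not claim that it is sharp.

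\end{document}
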